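# RESTRICTED SHORTEST PATHS FROM ORDINARY SHORTEST PATHS: PARALLEL, DISTRIBUTED AND QUANTUM APPROXIMATION SCHEMES

Claude

*Autonomous unpublished manuscript*

We reduce the $(1+\epsilon)$-approximation of restricted shortest paths, in directed graphs with positive integer data, to ordinary single-source shortest path computations. The reduction is deterministic and keeps the time constraint exactly. When the data and $1/\epsilon$ are polynomially bounded, it uses $\epsilon^{-2}$ times a polylogarithmic number of such computations. For such data and fixed $\epsilon$, we obtain a randomized parallel scheme with near-linear work and depth at most $n^{1/2+o(1)}$, a randomized distributed scheme that is nearly optimal on networks of logarithmic diameter, and a quantum scheme that takes sublinear time on dense graphs.

**1. Introduction.** Let $G=(V,E)$ be a directed graph, not necessarily acyclic, with $V=\{1,\ldots,n\}$, $n\ge 2$, and $m$ edges. Every edge $e$ has a positive integer *length* $c_e$ and a positive integer *transition time* $t_e$. We write $c(P)$ and $t(P)$ for their sums along a path or walk $P$. Given an integer $T\ge1$, a *$T$-path* is a path $P$ from $1$ to $n$ with $t(P)\le T$. The restricted shortest path problem asks for a $T$-path of minimum length, $OPT$. A fully polynomial approximation scheme (FPAS) returns a $T$-path of length at most $(1+\epsilon)OPT$. Throughout, $0<\epsilon\le1$ and $B=\max\{4,\,n\max_e c_e\}$.

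Warburton (1987) gave an FPAS for the problem. Hassin (1992) gave two faster ones, of complexity $O(\log\log B\,(mn/\epsilon+\log\log B))$ and $O((mn^2/\epsilon)\log(n/\epsilon))$. Lorenz and Raz (2001) obtained $O(mn(\log\log n+1/\epsilon))$, and Ergun, Sinha and Zhang (2002) obtained $O(mn/\epsilon)$ for acyclic graphs.

Later work went below $mn$ by allowing the path to take time $(1+\epsilon)T$. Bernstein (2012) did so for undirected graphs, and Ashvinkumar, Bernstein and Karczmarz (2025) for directed graphs. The closest work to ours is that of Ashvinkumar (2026). It solves this relaxed problem for all targets in time $\tilde O(m\epsilon^{-9}\log(nW))$, where $W$ is the aspect ratio of the lengths and $\tilde O$ hides powers of $\log n$.

These algorithms are sequential. For ordinary shortest paths we also have parallel algorithms with near-linear work and sublinear depth, distributed algorithms with sublinearly many rounds, and sublinear quantum algorithms. One way to carry all of them over to a harder problem is to reduce it to a few ordinary shortest path computations. Ashvinkumar et al. (2024) did this for shortest paths with negative weights. We do it for the restricted problem, without relaxing $T$.

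The known methods do not supply such a reduction. Lagrangian relaxation (Handler and Zang 1980) uses ordinary shortest paths but leaves a duality gap. Ashvinkumar (2026) settles vertices one at a time in Dijkstra's order, but with updates that are not additive: what an edge adds depends on the unknown label of its tail. If we guess the labels and freeze the edge weights, the errors can accumulate along a long path. Our main task is to prevent this.

To state the reduction we specify what it may do. It keeps numerical labels at the vertices, and a few global numbers. A function on the edges is *local* if its value at $(u,v)$ takes $O(1)$ arithmetic operations, including comparison and integer division, on the data of the edge, the global numbers, and $O(1)$ labels of $u$ and $v$. Which labels are read may depend on the edge. The value $\infty$ omits the edge. A *sweep* is one of the following operations, on $G$ or on its reverse.

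* A *call* takes nonnegative integer initial labels $b$ (possibly $\infty$) and local nonnegative integer weights $w$. It returns $\min_u\{b(u)+\operatorname{dist}_w(u,v)\}$ for every $v$. This is one shortest path computation from an added source.
* A *scan* finds, at every vertex, the minimum of a local function over the incoming edges, and an edge attaining it.
* A *selection* finds a vertex of least label and makes $O(1)$ of its labels global.

Between sweeps each vertex updates $O(1)$ labels, in time polynomial in $\log(nTB/\epsilon)$.

**THEOREM.** *Let $L=\log_2(nT/\epsilon)$. For any directed graph with positive integer data, a deterministic algorithm finds a $T$-path of length at most $(1+\epsilon)OPT$, or reports that no $T$-path exists, in*

$$O\big((\epsilon^{-2}+\log\log B)\,L^3\big)$$

*sweeps. The finite numbers passed to the calls are bounded by a polynomial in $nT/\epsilon$.*

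**COROLLARY.** *Suppose also that $G$ is simple and weakly connected, and that $T$, $B$ and $1/\epsilon$ are polynomially bounded in $n$. Then the same task can be performed, with high probability,*

(a) *in parallel, with work $\tilde O(m/\epsilon^2)$ and depth $n^{3/4+o(1)}m^{-1/4}/\epsilon^2\le n^{1/2+o(1)}/\epsilon^2$;*

(b) *in the CONGEST model, in $\tilde O\big((\sqrt n+H+n^{2/5+o(1)}H^{2/5})/\epsilon^2\big)$ rounds, where $H$ is the diameter of the underlying unweighted undirected graph;*

(c) *on a quantum computer with quantum random access to its memory and to the arrays of incoming and outgoing edges, in time $\tilde O(\sqrt{mn}/\epsilon^2)$.*

For fixed $\epsilon$ these match, up to logarithmic factors, the bounds for ordinary shortest paths quoted in §6. We know of no earlier FPAS with near-linear work and sublinear depth, or with bounds like (b) or (c). Unlike Hassin's second scheme, ours is not strongly polynomial, since it depends on $\log T$.

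The main new ingredient is in §2 and §3. There we show that networks whose transition times decrease with the departure time, without overtaking, can be solved exactly with few calls. In §4 we build a testing procedure from such networks. That section adapts two ideas of Ashvinkumar (2026): measuring length by a random counter with about $\epsilon^{-2}$ states, and recovering a path with an exponential potential. The theorem is proved in §5 and the corollary in §6. In §7 we treat several lengths per edge.

**2. Partitioning.** Suppose we have nonnegative integer labels $D(v)$, local nonnegative integer weights $w_e$, and an integer $\beta\ge1$. The *gain* of a path $P$ from $u$ to $v$ is

$$D(v)-D(u)-w(P).$$

Gains add under concatenation. A call on a subgraph, with initial labels $D$, returns at $v$ the value $D(v)$ minus the largest gain of a path ending at $v$ in that subgraph.

We want a set $Z$ of vertices with two properties.

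(Z1) Every $z\in Z$ is the end of a path of gain greater than $\beta$, all of whose proper initial segments have gain at most $9\beta$.

(Z2) Every edge with its head outside $Z$, and every path avoiding $Z$, has gain at most $\beta$.

A single call on $G$ does not suffice, since the best path to $z$ may first gain a great deal and then lose most of it. We therefore make calls only on subgraphs in which large gains are already known to be impossible.

Begin with the set $Z_0$ of heads of edges of gain greater than $\beta$. These vertices satisfy (Z1), and $Z$ will always contain them. For $v\notin Z_0$, let $h(v)$ be the largest gain of a path that ends at $v$ and avoids $Z_0$. Then $0\le h(v)<n\beta$. By the triangle inequality, every path $P$ from $u$ to $v$ avoiding $Z_0$ satisfies

$$h(v)-h(u)\ge \operatorname{gain}(P). \tag{1}$$

The *span* of such a path is the difference between the largest and smallest values of $h$ on it. Let $I(\ell)$ be the statement that every path avoiding $Z$, of span at most $\ell$, has gain at most $\beta$. Once true, it remains true as $Z$ grows.

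**LEMMA 1.** *If $s\ge\beta$ and $I(6s)$ holds, then every path avoiding $Z$, of span at most $9s$, has gain at most $3\beta$.*

PROOF. Let $P$ be a counterexample with the fewest edges. Its proper subpaths have gain at most $3\beta$. Its initial segments have nonnegative gain, since otherwise deleting one would give a smaller counterexample. The gain of a subpath is the difference between the gains of two initial segments, so it is at least $-3\beta$. By (1), $h$ never falls along $P$ by more than $3\beta$ below an earlier value.

Let $\alpha$ be the least value of $h$ on $P$. By $I(6s)$, some vertex of $P$ has $h>\alpha+6s$. Let $y$ be the first one. The part of $P$ before $y$, if any, has span at most $6s$. From $y$ onwards, $h$ lies between $\alpha+6s-3\beta\ge\alpha+3s$ and $\alpha+9s$, so this part also has span at most $6s$. Each part has gain at most $\beta$, and so does the edge between them. The total is at most $3\beta$, a contradiction. ∎

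We use this lemma with shifted partitions of the line, in the manner of Hochbaum and Maass (1985).

*Procedure MARK$(D,w,\beta)$.*

1. Find $Z_0$ by a scan and $h$ by a call. Set $Z\leftarrow Z_0$ and $s\leftarrow\beta$.
2. For $j=0,\ldots,8$:
   Keep the edges $(u,v)$ with $u,v\notin Z$ and $\lfloor (h(u)-js)/(9s)\rfloor=\lfloor (h(v)-js)/(9s)\rfloor$.
   By a call, find the largest gain of a path ending at each vertex of this subgraph.
   Add to $Z$ the vertices where it exceeds $\beta$.
3. If $8s\ge n\beta$, output $Z$. Else set $s\leftarrow 4s/3$ and return to Step 2.

A path of span at most $8s$ lies within one class of one of the nine partitions. If it avoids $Z$ after Step 2, then it was present in the corresponding call and its last vertex was not marked. Thus Step 2 establishes $I(8s)$, which is $I(6s)$ for the next value of $s$. At termination every span is covered, giving (Z2).

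Every path in a subgraph of Step 2 has span less than $9s$. In the first execution, its gain is less than $9\beta$ by (1). In later executions, its gain is at most $3\beta$ by Lemma 1. This applies in particular to the initial segments of a path that causes a vertex to be marked, giving (Z1).

The procedure takes $O(\log n)$ sweeps.

**3. An exact algorithm for variable transition times.** Let $b(v)\in\{0,\ldots,M\}$ be given for every vertex, where $M\ge2$. Suppose that crossing $e$ takes time $\tau_e(x)$ when the crossing starts at the integer time $x$. Assume that $\tau_e(x)$ is a positive integer that can be evaluated locally, and that

$$0\le\tau_e(x)-\tau_e(x+1)\le1\qquad\text{for all }x\in\mathbb Z. \tag{2}$$

Thus $\tau_e(x)$ is nonincreasing and $x+\tau_e(x)$ is nondecreasing. We wish to solve

$$F(v)=\min\Big\{b(v),\ \min_{e=(u,v)}\big[F(u)+\tau_e(F(u))\big]\Big\}. \tag{3}$$

Iterating the right side, starting from $b$, gives a nonincreasing sequence of nonnegative integer vectors. Its limit $F$ is a solution. Sequentially, $F$ can be found by Dijkstra's method (Dreyfus 1969). We shall instead reduce an error bound geometrically, as in scaling algorithms (Gabow 1985).

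Suppose that we have integer labels $D$ and an integer $\Delta\ge10$ with

$$F\le D\le b,\qquad D\le F+\Delta. \tag{4}$$

Set $\beta=\lfloor\Delta/10\rfloor$, and freeze the weight of each edge $e=(u,v)$ at

$$w_e=\tau_e(D(u)-9\beta).$$

Let $Z=\text{MARK}(D,w,\beta)$. Make one more call, with weights $w$, on the edges whose heads are outside $Z$. Use the initial labels $D(v)-\beta$ on $Z$ and $D(v)$ elsewhere. Denote the result by $D'$.

**LEMMA 2.** *The labels $D'$ satisfy (4) with $\Delta-\beta$ in place of $\Delta$.*

PROOF. Clearly $D'\le D\le b$. By (2) and (3), for every edge $e=(u,v)$,

$$x\ge F(u)\ \text{ and }\ x\ge D(u)-9\beta\quad\Longrightarrow\quad F(v)\le x+\tau_e(x)\le x+w_e. \tag{5}$$

Let $z\in Z$. Follow the path given by (Z1), starting with the label $D$ of its first vertex and adding the weights $w$. At each vertex $u$ before $z$, the running total is at least $D(u)-9\beta$. Repeated use of (5) gives $F(z)<D(z)-\beta$. Hence all initial labels of the last call are at least $F$.

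On a path in the last call, only the first vertex can belong to $Z$. By (Z2), each initial segment has gain at most $2\beta$. So the running total at a vertex $u$, started from the initial label, is at least $D(u)-3\beta$. Again (5) applies along the whole path, and $D'\ge F$.

We prove $D'(v)\le F(v)+\Delta-\beta$ by induction on $F(v)$. It is immediate if $v\in Z$ or $F(v)=b(v)$. Otherwise some edge $e=(u,v)$ has $F(v)=F(u)+\tau_e(F(u))>F(u)$. This edge is present in the last call, so $D'(v)\le D'(u)+w_e$. Put $x=D(u)-9\beta$.

If $x\ge F(u)$, then $w_e\le\tau_e(F(u))$. Hence $D'(v)-F(v)\le D'(u)-F(u)$, and the induction hypothesis applies.

If $x<F(u)$, then

$$D'(v)\le D(u)+w_e=9\beta+x+\tau_e(x)\le9\beta+F(v)\le F(v)+\Delta-\beta.\qquad∎$$

This brings the error down to at most $9$. To remove it, we first multiply the time scale by ten.

*Algorithm A.*

0. Replace $b$ by $10b$, and $\tau_e$ by the function
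   $$\hat\tau_e(10x+j)=(10-j)\tau_e(x)+j\tau_e(x+1),\qquad j=0,\ldots,9.$$
   Set $D$ to the new initial labels, and $\Delta\leftarrow10M$.
1. While $\Delta\ge10$, compute $D'$ as above and set $D\leftarrow D'$, $\Delta\leftarrow\Delta-\lfloor\Delta/10\rfloor$.
2. Output $\lfloor D/10\rfloor$.

The functions $\hat\tau_e$ are positive integers satisfying (2), and $10F$ solves the new system. At termination $10F\le D\le10F+9$, so the output is $F$.

Each iteration multiplies $\Delta$ by at most $19/20$. Algorithm A therefore takes $O(\log n\log M)$ sweeps. The numbers passed to its calls are $O(M+\max_e\tau_e(0))$.

**4. A testing procedure.** Given $X>0$, the test either establishes $OPT>X$ or returns a $T$-path of length at most $(1+\epsilon)X$. Here $OPT=\infty$ if there is no $T$-path.

Delete the edges with $c_e>X$ or $t_e>T$. Put

$$\rho=\frac1{\lceil7/\epsilon\rceil},\qquad \Lambda=\lceil\log_2(4(T+1))\rceil,\qquad q=\frac{\Lambda}{\rho^2},\qquad Q=(1+4\rho)q,$$

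$$K=16(n+Q),\qquad M=K(T+1).$$

All of these except $\rho$ are integers, and $M\exp(-\Lambda)\le K/4$. Define scaled lengths

$$a_e=\frac1n\Big\lceil\frac{nqc_e}{X}\Big\rceil=k_e+p_e,\qquad k_e\in\mathbb Z,\quad 0\le p_e<1.$$

Call $e$ *short* if $k_e=0$. One may think of $e$ as using $k_e+1$ units of a budget with probability $p_e$, and $k_e$ units otherwise. This counter replaces the Poisson clocks of Ashvinkumar (2026). We apply it only to lengths, and store the times in the table.

Set $f_v(i)=M$ for all $v$ and all $i<0$. For $i=0,\ldots,Q$, set $f_1(i)=0$ and, for $v\ne1$,

$$f_v(i)=\min\Big\{f_v(i-1),\ \min_{e=(u,v)}\Big[Kt_e+\big\lceil(1-p_e)f_u(i-k_e)+p_ef_u(i-k_e-1)\big\rceil\Big]\Big\}. \tag{6}$$

Short edges make layer $i$ depend on itself. To compute this layer, put $b(1)=0$, and for $v\ne1$ let $b(v)$ be the right side of (6) without the short edges. These values involve only earlier layers and take one scan. On each short edge $e=(u,v)$ put

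$$\tau_e(x)=Kt_e+\big\lceil p_e\max\{f_u(i-1)-x,\,0\}\big\rceil.$$

This function satisfies (2). Apply Algorithm A to the short edges. Its output satisfies $F(u)\le b(u)\le f_u(i-1)$, so (3) becomes (6), and we take $f_v(i)=F(v)$. All entries lie between $0$ and $M$ and are nonincreasing in $i$.

**LEMMA 3.** *If $OPT\le X$, then $f_n(Q)\le M-K/2$.*

PROOF. Let $P$ be an optimal path. Let $P_j$ consist of its first $j$ edges and end at $v_j$. We claim that, for every integer $i\le Q$,

$$f_{v_j}(i)\le Kt(P_j)+j+M\exp(\rho\, a(P_j))\,(1+\rho)^{-i}. \tag{7}$$

This is clear if $i<0$ or $j=0$. In the other cases, apply (6) to the last edge $e$ of $P_j$ and use induction on $j$. The ceiling adds at most $1$, and averaging multiplies the last term by

$$(1+\rho)^{k_e}(1+\rho p_e)\le\exp(\rho a_e).$$

This proves (7).

Now $a(P)\le q+1\le(1+\rho)q$. Also $Q\ge(1+\rho)(1+2\rho)q$ and $\ln(1+\rho)\ge\rho/(1+\rho)$. Hence

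$$\rho\,a(P)-Q\ln(1+\rho)\le-\rho^2q=-\Lambda.$$

Therefore $f_n(Q)\le KT+n+K/4\le M-K/2$. ∎

Conversely, a small value of $f_n(Q)$ yields a path. Tracing it edge by edge would take too many sweeps, so we cross a whole layer at a time.

**LEMMA 4.** *If $f_n(Q)\le M-K/2$, then $O(Q)$ further sweeps find a $T$-path of length at most $(1+\epsilon)X$.*

PROOF. A *state* is a pair $(S,i)$, where $S$ is a walk from some vertex $v$ to $n$ and $i\le Q$ is an integer. Its potential is

$$\Phi(S,i)=Kt(S)+f_v(i)+M\exp(\rho\,a(S)-\Lambda)\,(1-\rho)^{Q-i}. \tag{8}$$

We start with the trivial walk at $n$ and $i=Q$, so that $\Phi\le M-K/4$. We stop when the walk begins at vertex $1$.

*Successors.* Let $i\ge0$. For each $v\ne1$, choose a term attaining the minimum in (6). If it is $f_v(i-1)$, the successor of $(S,i)$ is $(S,i-1)$, which has smaller potential. If it belongs to an edge $e$, the successors are $(eS,i-k_e)$ and $(eS,i-k_e-1)$, where $eS$ is $S$ with $e$ prefixed.

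Average the potentials of these two states with weights $1-p_e$ and $p_e$. By (6), the sum of the first two terms of (8) does not increase. The last term is multiplied by

$$\exp(\rho a_e)(1-\rho)^{k_e}(1-\rho p_e)\le1.$$

So in every case some successor has potential at most $\Phi(S,i)$.

*Moves.* If the chosen edge $(u,v)$ is short, then $f_u(i)<f_v(i)$. The chosen short edges therefore form a forest. Follow them backwards from the first vertex of $S$ to its root, obtaining walks $S=S_0,S_1,\ldots,S_l$. The *candidates* are:

* all successors of the states $(S_j,i)$ whose second coordinate is less than $i$;
* the state $(S_l,i)$, if the root is vertex $1$.

Repeatedly taking a successor of no larger potential leads to a candidate. Hence some candidate has potential at most $\Phi(S,i)$. Evaluate $\min\{\Phi,2M\}$ for each candidate to within $1$, and move to one of least computed value. As long as $\Phi<M$, a move increases it by at most $2$.

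Since $2(Q+1)<K/4$, we have $\Phi<M$ throughout the first $Q+1$ moves. This forces $i\ge0$, because $f_v(i)=M$ for $i<0$. Every move either lowers $i$ or reaches vertex $1$. So vertex $1$ is reached within $Q+1$ moves.

*The final walk.* At the end $Kt(S)<M=K(T+1)$, and integrality gives $t(S)\le T$. The last term of (8) is also less than $M$. Using $i\ge0$, $-\ln(1-\rho)\le\rho/(1-\rho)$ and $\rho\le1/7$, we obtain

$$a(S)<\frac\Lambda\rho+\frac Q{1-\rho}\le\rho q+(1+6\rho)q\le(1+\epsilon)q.$$

Hence $c(S)\le Xa(S)/q\le(1+\epsilon)X$.

*Implementation.* Keep $i$, $t(S)$, $a(S)$ and the first vertex of $S$ as global numbers. A constant number of scans finds the chosen edges and the table entries they refer to. Two calls on the reversed forest, from the first vertex of $S$ and with weights $t_e$ and $na_e$, give all the values $t(S_j)$ and $a(S_j)$. Each vertex reached evaluates at most two candidates, which needs only $O(\log M)$ bits of precision. A selection then makes the move.

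Whenever a vertex other than $n$ joins the walk for the first time, it records the edge by which the walk leaves it. This takes $O(1)$ sweeps per move, since the distances just computed identify the added segment. Each recorded edge leads to a vertex that joined earlier. The recorded edges thus contain a path from $1$ to $n$, which one more call identifies. It uses only edges of $S$, so it satisfies both bounds. ∎

We have obtained the following test.

*Procedure TEST$(X,\epsilon)$.*

1. For $i=0,\ldots,Q$, compute layer $i$ of (6) by Algorithm A.
2. If $f_n(Q)>M-K/2$, output FAIL. In this case $OPT>X$.
3. Otherwise output the path of Lemma 4.

Here $Q=O(\epsilon^{-2}L)$ and $\log M=O(L)$, so the test takes $O(Q\log n\log M)=O(\epsilon^{-2}L^3)$ sweeps. As $\tau_e(0)\le2M$ and $na_e\le nq$, the numbers passed to its calls are polynomial in $nT/\epsilon$.

**5. The FPAS: searching for the optimal value.** As in Hassin (1992), we first locate $OPT$ within a constant factor by a search on a logarithmic scale. We then raise the accuracy gradually, so that the last tests dominate the cost.

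*Approximation Algorithm.*

0. Let $J=\lceil\log_2B\rceil$. If TEST$(2^J,1)$ fails, report that no $T$-path exists and stop.
1. Regard the exponent $-1$ as a failure. By bisecting between a failed exponent and a successful one, find $j$ such that TEST$(2^j,1)$ fails and TEST$(2^{j+1},1)$ succeeds. Keep the path found by the latter. Set $LB\leftarrow2^j$ and $UB\leftarrow2^{j+2}$.
2. If $UB\le(1+\epsilon)LB$, output the path kept and stop.
3. Put $g=UB-LB$ and apply TEST$(LB+g/2,\ g/(4\,UB))$.
   If it fails, set $LB\leftarrow LB+g/2$.
   Otherwise keep the new path and set $UB\leftarrow LB+3g/4$.
   Return to Step 2.

At all times $LB\le OPT$, and the path kept is a $T$-path of length at most $UB$. The output is therefore as required.

Steps 0 and 1 make $O(\log\log B)$ tests, of $O(L^3)$ sweeps each. Every execution of Step 3 multiplies $g$ by at most $3/4$. In the last execution $g>\epsilon2^j$, and always $UB\le2^{j+2}$. So the test made $l$ executions before the last has accuracy parameter at least $(4/3)^l\epsilon/16$. Summing over $l$ gives $O(\epsilon^{-2}L^3)$ sweeps. This proves the theorem.

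**6. Parallel, distributed and quantum schemes.** Under the assumptions of the corollary there are $\tilde O(\epsilon^{-2})$ sweeps, and all numbers have $O(\log n)$ bits. We may replace $\infty$ by a polynomially bounded number exceeding every finite answer, so that every call contains all the edges. The answer to a call is unique. Hence $O(\log n)$ repetitions and a majority vote make a randomized algorithm correct on all calls with high probability. It remains to implement one sweep in each model.

*Parallel computation.* Ashvinkumar, Bernstein, Probst Gutenberg and Saranurak (2026, Theorem 3) compute exact single-source distances in a directed graph with polynomially bounded nonnegative integer weights. Their randomized algorithm has work $\tilde O(m)$ and depth $(n^{3+o(1)}/m)^{1/4}$. A call adds one vertex and $n$ edges to $G$. Scans, selections and label updates take $\tilde O(m)$ work and polylogarithmic depth. This proves (a).

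*Distributed computation.* In the CONGEST model each vertex knows its incident edges and sends $O(\log n)$ bits to each neighbor per round. At the end it must know which of its edges belong to the path. Cao and Fineman (2023) compute exact directed single-source distances, for weights as above, in $\tilde O(\sqrt n+H+n^{2/5+o(1)}H^{2/5})$ rounds with high probability.

To simulate the added source, let each vertex $v$ also act as a copy $v'$. Join the copies along a breadth-first tree of the network, with edges of weight zero directed away from the root. Add edges $(v',v)$ of weight $b(v)$, and take the copy of the root as the source. The new network has $2n$ vertices and diameter at most $H+2$, and each original link carries at most two new links. So a call has the cost quoted.

If every vertex sends its new labels to its neighbors after each sweep, then local functions and scans need no further communication. A selection takes $O(H)$ rounds on the tree. This proves (b).

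*Quantum computation.* Dürr, Heiligman, Høyer and Mhalla (2006) solve the single-source problem with nonnegative weights, with bounded error, using $\tilde O(\sqrt{mn})$ queries to the adjacency arrays. With quantum random access memory the time is also $\tilde O(\sqrt{mn})$.

Since our weights are local, they need not be written down. A query is answered by $O(1)$ accesses to the input and the labels. A scan is itself a shortest path computation on two copies of $V$, with the edges of $G$ leading from the first copy to the second. Appending the index of each edge to its weight, as low-order digits, identifies the minimizing edges. Selections and label updates take time $\tilde O(n)\le\tilde O(\sqrt{mn})$. This proves (c).

REMARK. Any scheme that keeps the constraint exactly decides whether the quickest path from $1$ to $n$ takes time at most $T$. By binary search it computes the distance between two given vertices. In the CONGEST model this requires $\sqrt n/\log^{O(1)}n$ rounds, even with randomization and even when $H=O(\log n)$ (Das Sarma et al. 2012). For fixed $\epsilon$ and networks of logarithmic diameter, (b) is thus optimal up to logarithmic factors.

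**7. Concluding remarks.** The test extends to any fixed number $d$ of lengths per edge, with bounds $X_1,\ldots,X_d$. In $O(\epsilon^{-2d}L^{d+2})$ sweeps, it either establishes that no $T$-path meets all these bounds, or returns a $T$-path exceeding each by a factor of at most $1+\epsilon$.

Take $\Lambda=\lceil\log_2(4d(T+1))\rceil$ and $K=16(n+dQ)$. Index the table by vectors $i\in\{0,\ldots,Q\}^d$, with value $M$ when a coordinate is negative. In (6), round the $d$ scaled lengths independently, and let the first term lower any one coordinate. Call an edge short if all its scaled lengths are less than $1$.

For a short edge $(u,v)$, the average in (6) has the form $(1-p)f_u(i)+pg$, where $g$ is a convex combination of earlier entries at $u$. By monotonicity $g\ge b(u)$. So each of the $(Q+1)^d$ layers is again solved by Algorithm A, with $g$ in place of $f_u(i-1)$. In (7) and (8), replace the exponential term by the sum of $d$ such terms, one per coordinate. Each is averaged exactly as before, and Lemma 4 now uses at most $dQ+1$ moves.

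We do not know whether the number of calls in the theorem can be made nearly linear in $1/\epsilon$, or whether its dependence on $T$ can be removed.
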